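\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sFDR}{\operatorname{sFDR}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\GBH}{\Gamma_{\rm BH}}
\newcommand{\Gkn}{\Gamma_{\rm kn}}

\title{The worst-case stable FDR of selection frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After rerunning a multiple testing procedure, analysts often report the
fraction of runs that selected each hypothesis. Ramdas (2026) showed
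that these raw frequencies need not control the stable false discovery
rate (sFDR), and bounded their error when the runs have comparable
discovery counts. We ask how large the error can be for the standard
procedures, with no restriction on the counts, the number of runs, the
dependence between runs, or the number of hypotheses. Procedures with
the same FDR level $\alpha$ give very different answers. The worst case
is one for Benjamini--Hochberg (BH) under positive dependence. It is
$\sqrt\alpha+O(\alpha)$ for BH when the p-values within a run are
independent, and $\alpha\log_2(1/\alpha)+O(\alpha)$ for knockoff+.
In the last two cases, a check on the observed report removes most of
the inflation. If frequencies are released only when the mean discovery
count is at least $\tau$, their sFDR is at most
$\alpha+2\sqrt{\kappa\alpha/\tau}$ for BH and
$\alpha+2\sqrt{2\kappa\alpha/\tau}+\kappa/\tau$ for knockoff+.
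Here $\kappa=0.2945\ldots$ comes from Shepp's solution of the Brownian
Chow--Robbins stopping problem. These bounds hold in finite samples,
and both square-root coefficients are best possible. They also give
sharp bounds on the marginal FDR of a single run.
\end{abstract}

\section{Introduction}

A randomized analysis is seldom run only once. When a new seed or a new
subsample changes the list of discoveries, the obvious summary is how
often each hypothesis appeared. The Crohn's disease analysis that
accompanied model-X knockoffs, for example, lists selection frequencies
across knockoff draws \citep{CFJL18}. Each run has a false discovery
rate (FDR) guarantee, but the reader receives the table of frequencies.

The stable FDR of \citet{Ramdas26} assigns an error rate to such a table:
the expected share of the reported mass that falls on true nulls.
That paper controls it by weighting each run inversely to its discovery
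count, and gives examples where unweighted frequencies exceed the target.
For $B$ runs at level $\alpha$, it bounds the sFDR of the unweighted
frequencies by $Bc\alpha/(B+c-1)$ and by $c\alpha/\{1+(c-1)\alpha\}$,
provided the counts differ by a factor of at most $c$ on every possible
data set. The Benjamini--Hochberg (BH) and knockoff+ procedures generally
satisfy this condition for no finite $c$, since one run can be empty when
another is not. What remains is the bound $B\alpha$, which says nothing
about ten runs at level $.10$.

We ask what guarantee the frequencies of these particular procedures
have. Table~\ref{tab:main} gives the answer. Its three rows have the same
single-run FDR guarantee, so that guarantee cannot be what governs
averaging. We show that the governing quantity is the expected excess
$\E(V-\lambda K)_+$, where a run makes $K$ discoveries and $V$ of them
are false. Maximizing this excess over configurations of signals is an
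optimal stopping problem, which accounts for the constants in the last
column.

\begin{table}[htb]\centering\small
\begin{tabular}{lll}\toprule
Each run is & Always released, $\alpha\to0$
 & Released if the mean count is $\geq\tau$, $\tau\to\infty$\\\midrule
BH, positive dependence & $1$ & $1$\\
BH, independence & $\sqrt\alpha+O(\alpha)$
 & $\alpha+\{2\sqrt\kappa+o(1)\}\sqrt{\alpha/\tau}$\\
Knockoff+ & $\alpha\log_2(1/\alpha)+O(\alpha)$
 & $\alpha+\{2\sqrt{2\kappa}+o(1)\}\sqrt{\alpha/\tau}$\\\bottomrule
\end{tabular}
\caption{Worst-case sFDR of raw frequencies over all numbers of runs and
hypotheses and all dependence between runs. The constants are
$2\sqrt\kappa\approx1.085$ and $2\sqrt{2\kappa}\approx1.535$.}
\label{tab:main}
\end{table}

\paragraph{Related work.}
The closest results are the raw-frequency bounds of
\citet[Section~5 and Appendix~A]{Ramdas26}. Selection frequencies also
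underlie stability selection \citep{MB10} and the derandomized knockoffs
of \citet{RWC23}, whose guarantees concern the number of false selections.
Methods aimed at the FDR typically reweight the runs \citep{DLXL23,RB24}
or make assumptions on power and ranking accuracy \citep{SCZ25}.
\citet{NK26} threshold the frequencies of knockoff+ runs and note that
the result has no proved FDR guarantee. \citet{KR20} give tail bounds for
false discoveries that hold along the whole rejection path of one run.
Our sharp constants also use the way a procedure chooses its place on
that path. A rate $\alpha\log(1/\alpha)$ occurs in \citet{Su18} for a
different problem, a single BH run with adversarial non-null p-values.

Several of our tools are classical. The variational expression in
Theorem~\ref{thm:excess} has the form used for conditional value at risk
\citep{RU00}. The BH moment calculation is that of \citet{FZ06}. For
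knockoffs we extend the first-moment bound of \citet{BC15} and use the
geometric run lengths of \citet{JS16}. The square-root boundary and the
integrated exponential martingales behind it come from the work of
\citet{Shepp69} on the problem of \citet{CR65}.

\paragraph{Paper outline.}
Section~\ref{sec:excess} reduces the problem to a single run and settles
positive dependence. Sections~\ref{sec:bh} and~\ref{sec:kn} treat BH under
independence and knockoff+. Section~\ref{sec:reports} derives reporting
rules, and Section~\ref{sec:discussion} discusses their scope.
The appendices prove two analytic lemmas.

\section{Raw frequencies and excess false discoveries}\label{sec:excess}

Let $N\subseteq[m]=\{1,\ldots,m\}$ be the true-null set. A \emph{batch}
consists of a fixed number $B$ of random rejection sets $R_1,\ldots,R_B$
on one probability space. Write $K_b=|R_b|$ and $V_b=|R_b\cap N|$, with
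averages $\bar K$ and $\bar V$ over the batch. We drop the subscript for a
single run. The raw frequencies are $F_i=B^{-1}\sum_b\one\{i\in R_b\}$.
For $\tau\geq1$, define
\begin{equation}\label{eq:sfdr}
 \sFDR_\tau(F)=\E\left[\frac{\sum_{i\in N}F_i}{\tau\vee\sum_iF_i}\right]
 =\E\left[\frac{\bar V}{\tau\vee\bar K}\right].
\end{equation}
At $\tau=1$ this is the stable FDR of \citet{Ramdas26}. For general $\tau$
it bounds the stable FDR of the report $F\one\{\bar K\geq\tau\}$.
If the runs are independent copies with $\E K<\infty$, the strong law and
bounded convergence give
\begin{equation}\label{eq:iid}
 \lim_{B\to\infty}\E\left[\frac{\bar V}{\tau\vee\bar K}\right]
 =\frac{\E V}{\tau\vee\E K}.
\end{equation}

\subsection{A single-run criterion}

\begin{theorem}[Excess criterion]\label{thm:excess}
Let $\mathcal C$ be a class of laws for a random subset of $[m]$. Let
$\Gamma$ be the supremum of $\sFDR_\tau(F)$ over all batches in which every
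run has its law in $\mathcal C$. Put
\[
 \xi(\lambda)=\sup_{\mu\in\mathcal C}\E_\mu(V-\lambda K)_+,\qquad
 \Lambda=\inf_{\lambda\geq0}\{\lambda+\xi(\lambda)/\tau\}.
\]
Then $\Gamma\leq\Lambda$. If $\mathcal C$ is convex and contains the point
mass $\delta_\varnothing$ at the empty set, then also $\Gamma\geq\Lambda/2$.
\end{theorem}

\begin{proof}
We have $\bar V\leq\lambda\bar K+B^{-1}\sum_b(V_b-\lambda K_b)_+$.
Dividing by $\tau\vee\bar K$ and taking expectations proves the upper bound.

For the lower bound, consider the pairs
$(v,k)=\tau^{-1}(\int V\dd\nu,\int K\dd\nu)$, where $\nu$ is a measure with
$0\leq\nu\leq\mu$ for some $\mu\in\mathcal C$. They form a bounded convex
set containing $(0,0)$, on which the supremum of $v-\lambda k$ is
$\xi(\lambda)/\tau$. The constraint $k\leq1$ holds strictly at the origin,
so Lagrange duality gives $\sup\{v:k\leq1\}=\Lambda$. Choose $\nu\leq\mu$
with $k\leq1$ and $v\geq\Lambda-\varepsilon$, and write
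\[
 \tfrac12(\mu+\delta_\varnothing)
 =\tfrac12(\nu+\delta_\varnothing)+\tfrac12(\mu-\nu).
\]
The first component has mass $p\geq1/2$. Select one component with
probability equal to its mass, and draw all runs independently from its
normalization. Each run has law $(\mu+\delta_\varnothing)/2\in\mathcal C$.
When the first component is selected, $\bar K\to\tau k/(2p)\leq\tau$ and
$\bar V\to\tau v/(2p)$ as $B\to\infty$. This event contributes $v/2$ to the
limiting risk.
\end{proof}

The FDR divides the errors of a run by its discovery count, while the
excess does not. A rare run with many false discoveries can therefore
have little effect on the FDR and still dominate the frequencies.

\subsection{Positive dependence gives only the Bonferroni bound}

Positive regression dependence on the null subset (PRDS) suffices for BH
to control the FDR \citep{BY01}. It also allows runs of exactly this kind.
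A step-up procedure with critical values $0\leq t_1\leq\cdots\leq t_m\leq1$
rejects the $\max\{k:p_{(k)}\leq t_k\}$ smallest p-values, and rejects
nothing if there is no such $k$. BH uses $t_k=\alpha k/m$.

\begin{proposition}[PRDS runs]\label{prop:prds}
Over batches that apply a given step-up procedure to PRDS p-values with
superuniform nulls, the supremum of $\sFDR_\tau(F)$ is $1\wedge(mt_m/\tau)$.
For BH it equals one whenever $m\geq\tau/\alpha$.
\end{proposition}

\begin{proof}
The upper bound follows from $\bar V\leq\bar K$ and $\E\bar V\leq mt_m$.
For the lower bound, let every hypothesis be null and let all p-values in
a run equal one uniform variable, drawn independently across runs. Each
run is PRDS and has $\E V=\E K=mt_m$. Apply \eqref{eq:iid}.
\end{proof}

Thus, at $\tau=1$, a step-up procedure has valid level-$\alpha$ frequencies
under PRDS only if all its critical values are at most $\alpha/m$.

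\subsection{Shepp's constant}

The other two rows of Table~\ref{tab:main} involve
\[
 M(x)=\int_0^\infty e^{xz-z^2/2}\dd z=\frac{\Phi(x)}{\phi(x)},\qquad
 \kappa=\max_{x>0}\frac{x}{M(x)},
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and
density. At the maximizer $\gamma$,
\begin{equation}\label{eq:tangent}
 M'(\gamma)=M(\gamma)/\gamma=1/\kappa.
\end{equation}
Since $M'(x)=1+xM(x)$, this gives $\kappa=1-\gamma^2$ and
$\gamma=(1-\gamma^2)M(\gamma)$. The latter is the equation of
\citet{Shepp69}, with root $\gamma=0.83992\ldots$, so $\kappa=0.2945\ldots$.
Rescaling the inequality $M(x)\geq x/\kappa$ gives
\begin{equation}\label{eq:gauss}
 \int_0^\infty e^{a\theta-t\theta^2/2}\dd\theta\geq\frac{a}{\kappa t},
 \qquad a,t>0.
\end{equation}

Our upper bounds rest on two discrete versions of \eqref{eq:gauss} that
hold with the same constant and no remainder. Write
$(v)_j=v(v-1)\cdots(v-j+1)$ and $\ell^{(j)}=\ell(\ell+1)\cdots(\ell+j-1)$.

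\begin{lemma}[Factorial majorants]\label{lem:majorant}
For integers $v\geq0$ and $\ell\geq1$, and reals $y>0$ and $c>1$,
\begin{align}
 (v-y)_+&\leq\kappa\sum_{j\geq1}\frac{(v)_j}{y^j},\label{eq:maj-bh}\\
 (v-c\ell)_+&\leq\kappa(c+1)\sum_{j\geq1}\frac{(v)_j}{c^j\ell^{(j)}}.
 \label{eq:maj-kn}
\end{align}
\end{lemma}

Our lower bounds place the signals so that a run stops where
\eqref{eq:gauss} is nearly an equality. The next lemma describes that
stopping point.

\begin{lemma}[Last crossing of a square-root boundary]\label{lem:last}
Let $(Z_k)_{k\geq0}$ be a random walk from zero whose increments have mean
zero, variance $\sigma^2>0$, and a finite moment generating function.
For $\delta>0$, put $h(k)=\delta k+\gamma\sigma\sqrt k$. Let $T$ be the last
$k$ with $Z_k\geq h(k)+e_{\delta,k}$, or zero if there is none. If the
numbers $e_{\delta,k}$ are deterministic and uniformly bounded, then as
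$\delta\downarrow0$,
\[
 \E T\sim\kappa\sigma^2/\delta^2,\qquad \E h(T)\sim2\kappa\sigma^2/\delta.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:majorant} and~\ref{app:last}.

\section{BH runs with independent p-values}\label{sec:bh}

Suppose that, within each run, the null p-values are superuniform,
mutually independent, and independent of the non-null p-values. This is
the setting of \citet{BH95}. Nothing is assumed about the joint law of
different runs. Let $\GBH(\alpha,\tau)$ be the supremum of $\sFDR_\tau(F)$
over all $m$, all $B$, and all such batches of BH runs at level
$\alpha\in(0,1)$.

\begin{theorem}[BH frequencies]\label{thm:bh}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha$,
\[
 \sqrt\alpha-\alpha\leq\alpha\lfloor\alpha^{-1/2}\rfloor
 \leq\GBH(\alpha,1)\leq\sqrt\alpha+2\alpha.
\]
\item For every $\alpha$ and every $\tau\geq1$,
$\GBH(\alpha,\tau)\leq\alpha+2\sqrt{\kappa\alpha/\tau}$.
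\item For every fixed $\alpha$,
$\sqrt\tau\,\{\GBH(\alpha,\tau)-\alpha\}\to2\sqrt{\kappa\alpha}$
as $\tau\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Upper bounds from factorial moments}

\begin{proof}[Proof of the upper bounds]
We first show that a single run satisfies
\begin{equation}\label{eq:bh-moment}
 \E\left[\frac{(V)_j}{K^j}\right]\leq\alpha^j,\qquad j\geq1,
\end{equation}
where the ratio is zero if $K=0$. Fix a set $I$ of $j$ nulls, and let
$K_I\geq j$ be the BH count after their p-values are replaced by zero.
Suppose $I\subseteq R$. The replacement then leaves
$\#\{i:p_i\leq\alpha k/m\}$ unchanged for every $k\geq K$. Hence $K=K_I$,
and $p_i\leq\alpha K_I/m$ for $i\in I$. Since $K_I$ is independent of these
p-values, $\E[\one\{I\subseteq R\}/K^j]\leq(\alpha/m)^j$. Summing over the at
most $m^j$ ordered choices of $I$ proves \eqref{eq:bh-moment}.

For $\lambda>\alpha$, apply \eqref{eq:maj-bh} with $y=\lambda K$ to obtain
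\begin{equation}\label{eq:bh-excess}
 \E(V-\lambda K)_+\leq\kappa\sum_{j\geq1}(\alpha/\lambda)^j
 =\frac{\kappa\alpha}{\lambda-\alpha}.
\end{equation}
Theorem~\ref{thm:excess} with $\lambda=\alpha+\sqrt{\kappa\alpha/\tau}$
gives (ii).

For (i), we reduce the coefficient of the first moment:
\begin{equation}\label{eq:maj-small}
 (v-y)_+\leq\frac{v}{4y}+\frac12\sum_{j\geq2}\frac{(v)_j}{y^j}.
\end{equation}
Only $y<v$ needs proof. For $v=1$ the claim is $y(1-y)\leq1/4$. For
$v\geq2$ we have $v/y\leq2(v)_2/y^2$, and the claim follows from
\eqref{eq:maj-bh} because $\kappa+2(\kappa-1/4)<1/2$. Take
$\lambda=\alpha+\sqrt\alpha/2$ and
$r=\alpha/\lambda=2\sqrt\alpha/(1+2\sqrt\alpha)$. By \eqref{eq:bh-moment},
\eqref{eq:maj-small}, and Theorem~\ref{thm:excess},
\[
 \GBH(\alpha,1)\leq\lambda+\frac r4+\frac{r^2}{2(1-r)}
 =\sqrt\alpha+\alpha+\frac{\alpha}{1+2\sqrt\alpha}.\qedhere
\]
\end{proof}

\subsection{Signal configurations that attain the bounds}

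The lower bounds do not need unusual dependence between runs. They hold
for Gaussian null statistics with any fixed correlation below one across
reruns.

\begin{lemma}[Poisson model for a BH run]\label{lem:poisson}
Let $s(k)$, $k\geq0$, be nondecreasing integers with $s(0)=0$ and
$\limsup s(k)/k<1-\alpha$. For a Poisson process $\Pi$ of rate $\alpha$, put
\[
 K=\max\{k\geq0:s(k)+\Pi(k)\geq k\},\qquad V=\Pi(K).
\]
Then $K=s(K)+V$ and $\GBH(\alpha,\tau)\geq\E V/(\tau\vee\E K)$.
\end{lemma}

\begin{proof}
A Chernoff bound gives $\E K<\infty$. The identity follows from
$K\leq s(K)+\Pi(K)\leq s(K+1)+\Pi(K+1)\leq K$.

Fix $B$, $n$, and $\rho\in[0,1)$. For $1\leq k\leq n$, place $s(k)-s(k-1)$
non-null p-values at $\alpha k/m$ in every run. Give each of the other
$m-s(n)$ hypotheses the null p-value
$1-\Phi(\sqrt\rho\,X_i+\sqrt{1-\rho}\,X_{ib})$ in run $b$, where all the
$X$ variables are independent standard normals. Let $N_b(k)$ count the null
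p-values at most $\alpha k/m$ in run $b$. Since $\rho<1$, the probability
that a given hypothesis is counted in two runs is $o(1/m)$ for fixed $k$.
The Poisson limit theorem shows that the finite-dimensional laws of
$N_1,\ldots,N_B$ converge, as $m\to\infty$, to those of independent copies
of $\Pi$.

The event $K_b\geq L$ requires $N_b(k)/k\geq1-s(n)/L$ for some $k\geq L$.
The sequence $N_b(k)/k$ is a reverse martingale with mean at most $\alpha$
and variance at most $\alpha/k$. By Kolmogorov's maximal inequality,
$\Prob(K_b\geq L)\to0$ as $L\to\infty$, uniformly in $m$. Therefore the pairs
$(V_b,K_b)$ converge jointly in law to independent copies of the pair
defined by the profile $s(k\wedge n)$. That pair equals $(V,K)$ once
$n\geq K$. The loss in \eqref{eq:sfdr} is bounded, so we may send $m$, then
$n$, then $B$ to infinity and use \eqref{eq:iid}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:bh}]
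For (i), put $n=\lfloor\alpha^{-1/2}\rfloor$ and $s(k)=(n-1)\one\{k\geq n\}$.
These signals cannot be rejected without a null, so $K>0$ implies $V\geq1$.
Hence $K\leq nV$. If $\Pi(n)\geq1$, then $K\geq n$, so $V\geq\Pi(n)$ in all
cases. Lemma~\ref{lem:poisson} gives
$\GBH(\alpha,1)\geq\min\{\alpha n,1/n\}=\alpha n$.

For (iii), let $Z_k=\Pi(k)-\alpha k$, so that $\sigma^2=\alpha$. With $h$ as
in Lemma~\ref{lem:last}, set
\[
 s(k)=\bigl\lfloor\{(1-\alpha)k-h(k)\}_+\bigr\rfloor.
\]
The expression in braces is convex and vanishes at zero, so $s$ is
nondecreasing. For $\delta<(1-\alpha)/2$ that expression is bounded below by
a constant depending only on $\alpha$. Thus $s(k)=(1-\alpha)k-h(k)+O(1)$,
uniformly in $k$ and $\delta$. It follows that $K$ is a last crossing time
of the form in Lemma~\ref{lem:last}, and
$V-\alpha K=(1-\alpha)K-s(K)=h(K)+O(1)$. Consequently
\[
 \E K\sim\kappa\alpha/\delta^2,\qquad
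 \E V/\E K=\alpha+\{2+o(1)\}\delta.
\]
Take $\delta=(1-\varepsilon)\sqrt{\kappa\alpha/\tau}$. Then $\E K>\tau$ for
large $\tau$. Apply Lemma~\ref{lem:poisson}, let $\tau\to\infty$, and then
let $\varepsilon\downarrow0$.
\end{proof}

\begin{example}[A tenfold inflation]
At $\alpha=.01$, the first construction has nine signals at the tenth BH
critical value. About one run in ten has a null p-value below that value,
and such a run typically selects the nine signals and one null. The FDR
averages this share of $.10$ with the zeros from the empty runs. The
frequency report has total mass near one, and a tenth of it is on nulls.
By Theorem~\ref{thm:bh}(ii), no batch of BH runs at this level with
independent p-values has sFDR above $.119$.
\end{example}

\section{Knockoff runs}\label{sec:kn}

A knockoff run uses statistics $W\in\mathbb R^m$ whose nonzero null signs
are independent and fair, given $|W|$ and the non-null statistics
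\citep{BC15,CFJL18}. Knockoff+ selects $R=\{i:W_i\geq\hat t\}$, where
$\hat t$ is the smallest nonzero magnitude $t$ satisfying
\begin{equation}\label{eq:eligible}
 1+\#\{i:W_i\leq-t\}\leq\alpha\,\#\{i:W_i\geq t\},
\end{equation}
and $\hat t=\infty$ if there is none. Runs may differ in their knockoff
draws, statistics, or subsamples. Let $\Gkn(\alpha,\tau)$ be the supremum
of $\sFDR_\tau(F)$ over all $m$, all $B$, and all batches of knockoff+ runs
at level $\alpha\in(0,1)$.

\begin{theorem}[Knockoff frequencies]\label{thm:kn}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha$, with $n=\lceil1/\alpha\rceil$,
\[
 \frac{\alpha\log_2(1/\alpha)}{1+2\alpha}
 \leq\frac{1+\lfloor\log_2(n+1)\rfloor}{n+1}
 \leq\Gkn(\alpha,1)\leq\alpha\log_2(1/\alpha)+2\alpha.
\]
\item For every $\alpha$ and every $\tau\geq1$,
$\Gkn(\alpha,\tau)\leq\alpha+2\sqrt{2\kappa\alpha/\tau}+\kappa/\tau$.
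\item For every fixed $\alpha$,
$\sqrt\tau\,\{\Gkn(\alpha,\tau)-\alpha\}\to2\sqrt{2\kappa\alpha}$
as $\tau\to\infty$.
\end{enumerate}
The lower bounds hold even if the runs use one data set and one statistic,
and differ only by independent redraws of model-X knockoffs.
\end{theorem}

\subsection{Upper bounds from runs of positive signs}

\begin{proof}[Proof of the upper bounds]
Consider one run, and condition on $|W|$ and the non-null statistics. Let
$U=\#\{i\in N:W_i\leq-\hat t\}$. If $K>0$, then $\alpha K\geq U+1$. Hence,
for $c>1$,
\begin{equation}\label{eq:kn-reduce}
 (V-c\alpha K)_+\leq\{V-c(U+1)\}_+.
\end{equation}
List the nonzero null signs by decreasing magnitude, breaking ties by
index, and append infinitely many independent fair signs. Let $G_\ell$ be
the number of consecutive plus signs immediately before the $\ell$th minus
sign. These variables are independent, with $\Prob(G_\ell\geq g)=2^{-g}$
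for integers $g\geq0$ and $\E z^{G_\ell}=1/(2-z)$ for $0<z<2$. Expanding
about $z=1$ gives $\E\binom{G_1}{j}=1$ for every $j$.

The first $V+U$ signs contain $V$ pluses and $U$ minuses. Permuting them
does not change \eqref{eq:eligible} at any $t\leq\hat t$, and so preserves
$\hat t$. Their arrangement is therefore uniform given $(\hat t,V)$. Let
$G'\leq G_1$ be the number of initial pluses among them. When $U\geq1$,
\[
 \E\left[\binom{G'}{j}\,\middle|\,\hat t,V\right]
 =\frac{\sum_{g=0}^V\binom gj\binom{V-g+U-1}{U-1}}{\binom{V+U}{U}}
 =\frac{\binom{V+U}{U+j}}{\binom{V+U}{U}}
 =\frac{(V)_j}{(U+1)^{(j)}}.
\]
The outer equality also holds when $U=0$, since then $G'=V$. Thus
\begin{equation}\label{eq:kn-moment}
 \E\left[\frac{(V)_j}{(U+1)^{(j)}}\right]\leq1,\qquad j\geq1.
\end{equation}
Combining \eqref{eq:kn-reduce}, \eqref{eq:maj-kn}, and \eqref{eq:kn-moment}
gives
\begin{equation}\label{eq:kn-excess}
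 \E(V-c\alpha K)_+\leq\kappa\,\frac{c+1}{c-1}=\kappa+\frac{2\kappa}{c-1}.
\end{equation}
Theorem~\ref{thm:excess} with $\lambda=c\alpha$ and
$c=1+\sqrt{2\kappa/(\alpha\tau)}$ proves (ii).

For (i), we show that the excess decays exponentially in $c$. Let $c\geq3$
be an integer and put $Y_\ell=G_1+\cdots+G_\ell-c\ell$. Since
$V\leq G_1+\cdots+G_{U+1}$, the right side of \eqref{eq:kn-reduce} is at most
$\max_{\ell\geq0}Y_\ell$. Set $\eta=2^{1-c}$ and $z=(2+\eta)/(1+\eta)$.
Using $1+\eta\leq(1+\eta/2)^2$,
\[
 \E z^{G_1-c}=\frac{(1+\eta)^{c+1}}{2(1+\eta/2)^c}
 \leq\tfrac12\exp\{(c+2)2^{-c}\}\leq\tfrac12e^{5/8}<1.
\]
Hence $z^{Y_\ell}$ is a supermartingale. Given that $Y$ reaches or exceeds an
integer $x\geq1$, its first overshoot has the law of $G_1$, by lack of
memory. Optional stopping gives
$\Prob(\max_\ell Y_\ell\geq x)\leq(2-z)z^{-x}$. Summing over $x$,
\[
 \E(V-c\alpha K)_+\leq\frac{2-z}{z-1}=2^{1-c}.
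\]
For $\alpha<1/4$, take
$c=\lceil\log_2(1/\alpha)\rceil=\log_2(1/\alpha)+f$ with $0\leq f<1$.
Theorem~\ref{thm:excess} bounds $\Gkn(\alpha,1)$ by
$\alpha\{\log_2(1/\alpha)+f+2^{1-f}\}$, and $f+2^{1-f}\leq2$ by convexity.
For $\alpha\geq1/4$, the claimed bound is at least one.
\end{proof}

\subsection{Redrawing knockoffs attains the bounds}

\begin{lemma}[Coin model for a knockoff run]\label{lem:coin}
Let $s(j)$, $j\geq0$, be nondecreasing nonnegative integers with
$\limsup s(j)/j<(1-\alpha)/(2\alpha)$. Let $P_j$ and $Q_j$ count the pluses
and minuses among the first $j$ terms of a sequence of independent fair
signs. Let $T$ be the last $j\geq0$ with
\begin{equation}\label{eq:coin}
 D_j:=\alpha\{s(j)+P_j\}-1-Q_j\geq0,
\end{equation}
and put $V=P_T$ and $K=s(T)+P_T$. Set $T=V=K=0$ if there is no such $j$.
Then $\Gkn(\alpha,\tau)\geq\E V/(\tau\vee\E K)$, and this value is approached
by independent redraws of model-X knockoffs.
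\end{lemma}

\begin{proof}
A Chernoff bound gives $\E K<\infty$. Take $J$ nulls and $s(J)$ signals, with
distinct fixed magnitudes $w_i>0$. Order them so that exactly $s(j)$ signals
exceed the $(j+1)$st largest null, for $0\leq j<J$. Let the features $X_i$
and all their knockoff copies $\widetilde X_i$ be independent and uniform on
$(0,1)$. The response is the vector with $Y_i=X_i$ for signals and $Y_i=2$
for nulls. Use the antisymmetric statistic
\[
 W_i=w_i\cdot\begin{cases}
 \one\{X_i=Y_i\}-\one\{\widetilde X_i=Y_i\},&Y_i\ne2,\\
 \operatorname{sign}\sin\{2\pi(X_i-\widetilde X_i)\},&Y_i=2.
 \end{cases}
\]
Signal statistics are positive almost surely. Null signs are fair and
independent across both features and redraws. Among thresholds that
include exactly $j$ nulls, the lowest includes $s(j)$ signals, and it
satisfies \eqref{eq:eligible} if any of them does. Thus knockoff+ stops at
the last $j\leq J$ satisfying \eqref{eq:coin}. Its counts equal $(V,K)$ once
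$J\geq T$. Send $J$ and then $B$ to infinity, and use \eqref{eq:iid}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:kn}]
For (i), let $c=\lfloor\log_2(n+1)\rfloor$ and $s(j)\equiv n-c$. Let $G$ be
the number of initial pluses. If $G\geq c$, then $j=G$ satisfies
\eqref{eq:coin}, so $V\geq G$. Moreover, $\E[G\mid G\geq c]=c+1$. If $G<c$
and $K>0$, then $Q_T\geq1$, so $K\geq2/\alpha>n$ and $V\geq c+1$. Therefore
\[
 \E V\geq(c+1)\Prob(K>0)\geq(c+1)2^{-c}\geq\frac{c+1}{n+1}.
\]
The first inequality also gives
$\E K=\E V+(n-c)\Prob(K>0)\leq(n+1)\E V/(c+1)$. By Lemma~\ref{lem:coin},
$\Gkn(\alpha,1)\geq(c+1)/(n+1)$. Finally, $c+1>\log_2(1/\alpha)$ and
$n+1<1/\alpha+2$.

For (iii), let $Z_j=P_j-Q_j$, so that $\sigma=1$, and set
\[
 s(j)=\left\lfloor\frac{\{(1-\alpha)j-(1+\alpha)h(j)\}_+}{2\alpha}\right\rfloor.
\]
As for BH, $s$ is nondecreasing, and the floor and positive part change it
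by a uniformly bounded amount when $\delta$ is small. Substituting
$P_j=(j+Z_j)/2$ and $Q_j=(j-Z_j)/2$ gives
\[
 D_j=\tfrac12(1+\alpha)\{Z_j-h(j)\}+O(1),
\]
with a deterministic remainder. So Lemma~\ref{lem:last} applies to $T$.
If $K>0$, then $0\leq D_T\leq D_{T+1}+1<1$. Hence, in all cases,
$Z_T=h(T)+O(1)$ and $\alpha K=Q_T+O(1)$. This gives
$\alpha K=\{T-h(T)\}/2+O(1)$ and $V-\alpha K=h(T)+O(1)$, so
\[
 \E K\sim\frac{\kappa}{2\alpha\delta^2},\qquad
 \E V/\E K=\alpha+\{4\alpha+o(1)\}\delta.
\]
Take $\delta=(1-\varepsilon)\sqrt{\kappa/(2\alpha\tau)}$. Then $\E K>\tau$
for large $\tau$. Apply Lemma~\ref{lem:coin}, let $\tau\to\infty$, and then
let $\varepsilon\downarrow0$.
\end{proof}

The statistic in Lemma~\ref{lem:coin} is built to reach the exact constant.
The logarithmic inflation itself occurs in an ordinary regression.

\begin{example}[Independent Gaussian features]\label{ex:regression}
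Let $\alpha=1/n$ and let $1\leq c\leq n$ be an integer. Take a Gaussian
linear model with $m$ independent standard normal features, of which $n-c$
have fixed nonzero coefficients. Knockoffs are independent copies. Score
each column by $S_i=|X_i^\top Y|/\|Y\|$, and use
$W_i=(S_i\vee\widetilde S_i)\operatorname{sign}(S_i-\widetilde S_i)$.
The null scores and all knockoff scores are independent half-normal
variables. As the sample size grows, the signal scores exceed all of them
with probability tending to one.

Every nonempty run has $K\geq n$ and hence $V\geq K-(n-c)\geq c\alpha K$.
The realized loss is therefore at least $c\alpha(1\wedge\bar K)$. Once the
signals are on top, a run is nonempty if all its knockoff scores lie below
the $c$th largest null score. Given the data, this has probability
$(1-U_{(c)})^m$, where $U_{(c)}$ is the $c$th smallest of $m-n+c$ independent
uniforms. Send the sample size, then $B$, then $m$ to infinity. The limiting
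sFDR is at least
\[
 c\alpha\,\E\bigl[1\wedge ne^{-H}\bigr],\qquad H\sim\operatorname{Gamma}(c,1).
\]
At $\alpha=.10$ with seven signals, this is about $.182$. As $\alpha\to0$
with $c=\lfloor(1-\varepsilon)\ln n\rfloor$, it is
$\{1-\varepsilon+o(1)\}\alpha\ln(1/\alpha)$.
\end{example}

\section{Reporting frequencies with a guarantee}\label{sec:reports}

Table~\ref{tab:numbers} evaluates the bounds at conventional levels. The
columns for $\tau=1$ apply to frequency tables that have already been
published, provided their runs met the assumptions above. A prespecified
release threshold gives a guarantee much closer to the level of the runs.

\begin{table}[htb]\centering\small
\begin{tabular}{lcccc}\toprule
 &\multicolumn{2}{c}{Worst case at $\tau=1$ lies in}
 &\multicolumn{2}{c}{Upper bound at $\tau=500$}\\
$\alpha$&BH&Knockoff+&BH&Knockoff+\\\midrule
$.01$&$[.100,.119]$&$[.069,.087]$&$.015$&$.018$\\
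$.05$&$[.200,.293]$&$[.238,.317]$&$.061$&$.066$\\
$.10$&$[.300,.444]$&$[.363,.533]$&$.116$&$.123$\\\bottomrule
\end{tabular}
\caption{Bounds from Theorems~\ref{thm:bh} and~\ref{thm:kn}, rounded outward.}
\label{tab:numbers}
\end{table}

\begin{corollary}[Releasing and thresholding frequencies]\label{cor:report}
Fix a target $q\in(0,1)$ and $\tau\geq1$. Use BH runs with independent
p-values, or knockoff+ runs, at the respective levels
\[
 \alpha_{\rm BH}=\Bigl(\sqrt{q+\kappa/\tau}-\sqrt{\kappa/\tau}\Bigr)^2,\qquad
 \alpha_{\rm kn}=\Bigl(\sqrt{q+\kappa/\tau}-\sqrt{2\kappa/\tau}\Bigr)^2,
\]
assuming $q\tau>\kappa$ in the second case.
\begin{enumerate}[label=(\roman*)]
\item The report $F\one\{\bar K\geq\tau\}$ has stable FDR at most $q$.
\item Fix $c>0$. Any data-dependent set $S$ satisfying
$F_i\geq c(\tau\vee\bar K)/|S|$ for all $i\in S$ has ordinary FDR at
most $q/c$.
\end{enumerate}
\end{corollary}

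\begin{proof}
The levels make part (ii) of the relevant theorem equal to $q$. The realized
loss in (i) is at most $\bar V/(\tau\vee\bar K)$. In (ii), summing the
condition over $S\cap N$ bounds the false discovery proportion by
$\bar V/\{c(\tau\vee\bar K)\}$.
\end{proof}

For $q=.10$ and $\tau=500$, it suffices to run BH at $.085$ or knockoff+ at
$.079$. Both conditions in the corollary can be checked from the observed
frequencies, since $\bar K=\sum_iF_i$. The constructions for part (iii) of
the two theorems have $\E K>\tau$, as does that of
Proposition~\ref{prop:prds} for large $m$. Their reports are therefore
released with probability tending to one as $B\to\infty$. This proves that
the last column of Table~\ref{tab:main} is sharp for the released report
itself.

The excess bounds also apply to an older quantity, the marginal FDR
$\E V/\E K$ of a single run.

\begin{corollary}[Marginal FDR]\label{cor:mfdr}
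If $\E K>0$, BH with independent p-values and knockoff+ satisfy, respectively,
\[
 \frac{\E V}{\E K}\leq\alpha+2\sqrt{\frac{\kappa\alpha}{\E K}},\qquad
 \frac{\E V}{\E K}\leq\alpha+2\sqrt{\frac{2\kappa\alpha}{\E K}}+\frac{\kappa}{\E K}.
\]
Neither square-root coefficient can be reduced, for any $\alpha$.
\end{corollary}

\begin{proof}
Use $\E V\leq\lambda\E K+\E(V-\lambda K)_+$ with \eqref{eq:bh-excess} or
\eqref{eq:kn-excess}, and minimize over $\lambda$. The Poisson and coin models
for part (iii) attain the coefficients as $\delta\downarrow0$. It remains to
approximate their means by finite models. Truncating the profile at $n$,
or the signs at $J$, can only reduce $V$ and $K$, so the means converge by
dominated convergence. For BH, also replace null p-values above
$\alpha n/m$ by one, which preserves superuniformity and this domination.
For fixed $n$, the counts are then at most $s(n)$ plus a binomial variable
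of mean at most $\alpha n$, so their means converge as $m\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Raw frequencies have a guarantee when a single run is unlikely to make
many more false discoveries than its level suggests. Independence and sign
symmetry provide this property, and the resulting bounds do not grow with
the number of reruns or hypotheses. Positive dependence does not provide
it. There the normalization of \citet{Ramdas26} is needed for a reason that
no fixed reduction of the BH level can address. In particular,
Theorem~\ref{thm:bh} does not cover the correlated probes and voxels in that
paper's applications. Theorem~\ref{thm:kn} does allow correlated features,
because valid knockoffs retain sign symmetry.

We have determined the worst cases to within $O(\alpha)$ at $\tau=1$, and to
within $o(\tau^{-1/2})$ at each fixed level. Their exact values at a given
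pair $(\alpha,\tau)$ remain open. Our least favorable BH models also place
the non-null p-values at chosen points. Shape restrictions on their
distributions might permit smaller bounds.

\appendix

\section*{Appendix Outline}

Appendix~\ref{app:majorant} proves the deterministic inequalities used in
the upper bounds. Appendix~\ref{app:last} computes the last-crossing moments
used in the lower bounds.

\section{The factorial majorants}\label{app:majorant}

Both inequalities in Lemma~\ref{lem:majorant} are trivial when their left
sides vanish. Otherwise we write the sum as an integral and compare it
with a Gaussian integral.

\subsection{The BH inequality}

Let $d=v-y>0$. The binomial theorem gives
\[
 \Sigma:=\sum_{j\geq1}\frac{(v)_j}{y^j}
 =v\int_0^\infty(1+w)^{v-1}e^{-yw}\dd w.
\]
Put $f(w)=w-\ln(1+w)$ and define $w(\theta)\geq0$ by $f(w)=\theta^2/2$ for
$\theta\geq0$. Then $\dd w/(1+w)=(\theta/w)\dd\theta$, so
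\[
 \Sigma=v\int_0^\infty e^{d\,w(\theta)-v\theta^2/2}\,
 \frac{\theta}{w(\theta)}\dd\theta.
\]
For $w_1=\theta+\theta^2/3$ and $w_2=(1+\theta/3)^3-1$, differentiation gives
\[
 \frac{\mathrm d}{\mathrm d\theta}f(w_1)
 =\theta\,\frac{1+\theta+2\theta^2/9}{1+\theta+\theta^2/3}\leq\theta,\qquad
 \frac{\mathrm d}{\mathrm d\theta}f(w_2)=\frac{w_2}{1+\theta/3}\geq\theta.
\]
Since $f$ is increasing, $w_1\leq w(\theta)\leq w_2\leq\theta e^{\theta/3}$.
Using these bounds and then $e^u\geq1+u$,
\[
 \Sigma\geq v\int_0^\infty e^{d\theta-v\theta^2/2}
 \Bigl(1+\frac{d\theta^2-\theta}{3}\Bigr)\dd\theta
 =\sqrt v\,M(x)+\frac{xM''(x)-M'(x)}{3},\qquad x=\frac d{\sqrt v}.
\]
The identity $M'=1+xM$ gives $xM''-M'=x^3M+x^2-1$. Because $v\geq1$ and
$M(x)\geq x/\kappa$,
\begin{equation}\label{eq:remainder}
 \Sigma-\frac d\kappa\geq M(x)-\frac x\kappa+\frac{x^3M(x)+x^2-1}{3}.
\end{equation}

It remains to check that the right side is nonnegative. The power series
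of $M$ has positive coefficients, with $M(0)=M''(0)=\sqrt{\pi/2}>5/4$,
$M'(0)=1$, and $M'''(0)=2$. Thus $M(x)\geq5/4+x+5x^2/8+x^3/3$ and
$x^3M(x)\geq5x^3/4+x^4$. Also $1/\kappa\leq M(.84)/.84<3.4$, since
$M(.84)=2.852\ldots$. Hence $24$ times the right side of
\eqref{eq:remainder} is at least
\[
 22-57.6x+23x^2+18x^3+8x^4.
\]
For $x\geq0$, the tangent lines at $.6$ give $x^3\geq1.08x-.432$ and
$x^4\geq.864x-.3888$. The polynomial is therefore at least
$11-31.3x+23x^2$, whose discriminant $979.69-1012$ is negative.
This proves \eqref{eq:maj-bh}.\qed

\subsection{The knockoff inequality}

Let $d=v-c\ell>0$, $p=c/(c+1)$, and $\bar p=1-p$. The binomial theorem and
the beta integral give the first equality below. The substitution
$1-u=(pe^\theta+\bar p)^{-1}$ gives the second:
\[
 \Sigma:=\sum_{j\geq1}\frac{(v)_j}{c^j\ell^{(j)}}
 =\frac vc\int_0^1(1+u/c)^{v-1}(1-u)^{\ell-1}\dd u
 =v\bar p\int_0^\infty\frac{e^{v\theta}}{(pe^\theta+\bar p)^{v+\ell}}\dd\theta.
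\]
The second derivative of $\ln(pe^\theta+\bar p)$ is $p_\theta(1-p_\theta)$,
where $p_\theta=pe^\theta/(pe^\theta+\bar p)\geq p>1/2$ for $\theta\geq0$.
Therefore $\ln(pe^\theta+\bar p)\leq p\theta+p\bar p\,\theta^2/2$. Since
$v-p(v+\ell)=\bar p\,d>0$, inequality \eqref{eq:gauss} yields
\[
 \Sigma\geq v\bar p\cdot\frac{\bar p\,d}{\kappa\,p\bar p\,(v+\ell)}
 =\frac{v}{p(v+\ell)}\cdot\frac{d}{\kappa(c+1)}\geq\frac{d}{\kappa(c+1)}.
\]
This proves \eqref{eq:maj-kn}.\qed

\section{The last crossing time}\label{app:last}

We prove Lemma~\ref{lem:last}, beginning with its Brownian counterpart.
For a standard Brownian motion $\beta$, let
$T_*=\sup\{t\geq0:\beta_t\geq t+\gamma\sqrt t\}$. The process
$\widetilde\beta_s=s\beta_{1/s}$ is also a Brownian motion, and
$T_*=1/\zeta$ with
\[
 \zeta=\inf\{s>0:\widetilde\beta_s\geq1+\gamma\sqrt s\}.
\]
Continuity and the law of the iterated logarithm give $0<\zeta<\infty$
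almost surely. For $\theta>0$, the martingale
$\exp(\theta\widetilde\beta_s-\theta^2s/2)$ is at most
$e^{\theta+\gamma^2/2}$ up to time $\zeta$. Optional stopping gives
\[
 \E\exp\bigl(\theta\gamma\sqrt\zeta-\theta^2\zeta/2\bigr)=e^{-\theta}.
\]
Integrate this identity over $(0,\infty)$ against $\dd\theta$ and against
$\theta\dd\theta$. The results are $M(\gamma)\E\zeta^{-1/2}=1$ and
$M'(\gamma)\E\zeta^{-1}=1$. By \eqref{eq:tangent},
\begin{equation}\label{eq:brownian}
 \E T_*=\gamma\,\E\sqrt{T_*}=\kappa.
\end{equation}

Next we bound the tail of $T$. Let $|e_{\delta,k}|\leq C$ and
$\theta=\delta/\sigma^2$. For small $\delta$,
$\ln\E e^{\theta Z_1}\leq3\sigma^2\theta^2/4=3\theta\delta/4$, so
$\exp(\theta Z_j-3\theta\delta j/4)$ is a supermartingale. If $T\geq k\geq1$,
then $Z_j\geq\delta j-C$ for some $j\geq k$. Ville's inequality gives
\begin{equation}\label{eq:tail}
 \Prob(T\geq k)\leq\exp\{\theta C-\delta^2k/(4\sigma^2)\}.
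\end{equation}

By Donsker's theorem,
$t\mapsto(\delta/\sigma^2)Z_{\lfloor t\sigma^2/\delta^2\rfloor}$ converges in
law to $\beta$, uniformly on compact intervals. The boundary, rescaled in the
same way, converges locally uniformly to $t+\gamma\sqrt t$. The path $\beta$
lies strictly below this curve after $T_*$. It lies strictly above the curve
at times arbitrarily close to $T_*$ from the left. Indeed, by the strong
Markov property, $\widetilde\beta$ exceeds its locally Lipschitz boundary at
times arbitrarily soon after $\zeta$. Hence, on $\{T_*<L\}$, the last crossing
time in $[0,L]$ is almost surely continuous under uniform perturbations of
the path and boundary. Inequality \eqref{eq:tail} makes crossings after
rescaled time $L$ uniformly unlikely as $L\to\infty$. Thus
$\delta^2T/\sigma^2$ converges in law to $T_*$.

The same tail bound gives uniform integrability. By \eqref{eq:brownian},
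\[
 \frac{\delta^2}{\sigma^2}\E T\to\kappa,\qquad
 \frac{\delta}{\sigma^2}\E h(T)\to\E\bigl[T_*+\gamma\sqrt{T_*}\bigr]=2\kappa,
\]
which proves the lemma.\qed

\end{document}
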